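\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,hyperref}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{defi}[theor]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theor]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\rmp}{\mathrm p}
\newcommand{\rG}{\mathrm r_G}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\Am}{A_{\max}}
\newcommand{\D}[2]{|{#1}\,{#2}|}
\newcommand{\step}[1]{\medskip\noindent\underline{#1.}\ }

\title{Reconstructing manifolds beyond the denoising barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurately a Riemannian manifold and its sampling measure can be reconstructed from a sparse soft random geometric graph. With $n$ vertices and average degree of order $\Delta$, individual latent distances cannot in general be estimated to precision better than $\Delta^{-1/2}$. We show that the space itself is not subject to this barrier. For $\Delta$ between a large constant and a small power of $n$, the minimax Gromov--Wasserstein error is
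\[
\frac1{\log n}\sqrt{\frac{\log\Delta}{\Delta}}
\]
in every dimension $d\ge2$. The upper and lower bounds agree up to constants once $\Delta$ exceeds any fixed iterated logarithm of $n$, and up to a factor $e^{O(\log^*n)}$ in general. In particular, a graph with $O(n)$ edges determines the manifold. The algorithm runs in polynomial time, applies to general noisy distances, and recovers the metric up to dilation when the link function is unknown.
\end{abstract}

\maketitle

\section{Introduction}

A soft random geometric graph has one vertex for each of $n$ hidden points on a manifold, and joins two vertices with a probability that decreases with their distance. Huang, Jiradilok, and Mossel \cite{HJM24,HJM25,HJM26a,HJM26b} and Fefferman, Marty, and Ren \cite{FMR25} showed that such a graph determines the manifold when its degrees are large. They first \emph{denoise}, that is, estimate the distances between sample points, and then use the sample as an approximation of the manifold. In \cite{HJM26a} the denoising error falls below the sample spacing $n^{-1/d}$ when $d>5$ and the graph is dense enough. The graph is then as informative as the exact distance matrix, in Gromov--Wasserstein distance.

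In sparse graphs this strategy meets a second barrier. A vertex with $\Delta$ neighbors cannot in general be located to within less than $\Delta^{-1/2}$, even if everything else is known. We call this the \emph{denoising barrier}. When $\Delta$ is bounded, the denoising error does not tend to zero, and a positive fraction of the vertices have no edges at all.

In this paper we show that the barrier does not apply to the manifold, and we find the rate that does. The algorithm never locates a vertex accurately. It builds signed weights on the vertices which act, on average, like clusters of very small radius. The cone singularity of the distance function lets us sharpen these weights repeatedly, and a lower bound shows that essentially nothing more can be gained.

\subsection{Formal statements of the main results}

\noindent\textit{Setting.} Fix $d\ge2$, a regularity bound $\Lambda\ge2$, and $q\ge1$. The model, made precise in Section~\ref{sec:model}, is as follows.
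\begin{enumerate}
\item $M$ is an unknown closed $d$-manifold with bounds on its curvature, injectivity radius and diameter.
\item $X_1,\dots,X_n$ are independent samples from an unknown Ahlfors regular measure $\mu$.
\item The link function $\rmp$ is non-increasing, Lipschitz, and bi-Lipschitz near $0$.
\item Vertices $u,v$ are joined with probability $\frac\Delta n\rmp(\D{X_u}{X_v})$, where $\D xy$ is the geodesic distance. Noisy real weights are also allowed.
\end{enumerate}
For metric probability spaces $(M,\mathrm d,\mu)$ and $(M',\mathrm d',\mu')$, the Gromov--Wasserstein distance is
\[
\GW_q=\frac12\inf_\pi\Big(\iint|\mathrm d(x,y)-\mathrm d'(x',y')|^q\,d\pi(x,x')\,d\pi(y,y')\Big)^{1/q},
\]
where $\pi$ ranges over couplings of $\mu$ and $\mu'$. It satisfies the triangle inequality \cite{Mem11}. We write $\mathrm{GH}$ for the Gromov--Hausdorff distance. Set
\[
\varepsilon_n:=\frac1{\log n}\sqrt{\frac{\log\Delta}\Delta},
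\qquad
\iota:=\min\{j\ge1:\ \log^{(j)}n\le\Delta\},
\]
where $\log^{(j)}$ is the $j$-fold iterated logarithm. Thus $\iota\le\log^*n$ always, and $\iota\le3$ if $\Delta\ge\log\log\log n$.

\begin{theor}[Reconstruction]\label{thm:upper}
There are constants $c,C,\Delta_0,n_0>0$, depending only on $d,\Lambda,q$, and a polynomial-time algorithm with the following property. Let $n\ge n_0$ and $\Delta_0\le\Delta\le n^c$. Given the graph of Definition~\ref{def:graph} and the numbers $\Delta,d,\Lambda,q$, the algorithm outputs a finite metric probability space $\widehat M$ such that, with probability at least $1-n^{-1/4}$,
\[
\mathrm{GH}\big(\widehat M,(M,\varrho\,\mathrm d)\big)+\GW_q\big(\widehat M,(M,\varrho\,\mathrm d,\mu)\big)\le C^{\iota}\varepsilon_n .
\]
Here $\varrho\in[1/C,C]$ is a dilation factor depending on $\rmp$. If $\rmp$ is known, one may take $\varrho=1$.
\end{theor}

\begin{theor}[Lower bound]\label{thm:lower}
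Let $d\ge2$ and $2\le\Delta\le n$. Consider the soft random geometric graph on the round sphere $\mathbb S^d$ with link $\rmp(t)=\frac34-\frac12\sin(t/2)$, $t\in[0,\pi]$. There are probability measures $\mu_0,\mu_\pi$, with densities in $[\frac12,\frac32]$ relative to the uniform measure, such that
\[
\GW_1\big((\mathbb S^d,\mathrm d,\mu_0),(\mathbb S^d,\mathrm d,\mu_\pi)\big)\ge c\,\varepsilon_n,
\]
while the laws of the two graphs are within $C/n$ in total variation. The constants depend only on $d$.
\end{theor}

\begin{cor}[Minimax rate]
Let $\Lambda$ be large in terms of $d$, and let $\mathcal R(n,\Delta)$ be the minimax expected $\GW_q$ error when the link is known. For $n\ge n_0$ and $\Delta_0\le\Delta\le n^c$,
\[
c\,\varepsilon_n\le\mathcal R(n,\Delta)\le C^\iota\varepsilon_n .
\]
\end{cor}

\begin{proof}
The lower bound is the two-point testing argument applied to Theorem~\ref{thm:lower}. For the upper bound, cap the distances in $\widehat M$ at $\Lambda$. The failure event then contributes $O(n^{-1/4})$.
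\end{proof}

Table~\ref{tab} compares Theorem~\ref{thm:upper} with earlier results. Those results bound the error of every pairwise distance, which bounds $\GW_q$ once the sampling error is added.

\begin{table}[htbp]
\def\arraystretch{1.4}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Reference}&\textbf{Degree required}&\textbf{Polynomial time?}&\textbf{Error}\\\hline
\cite{HJM24,FMR25}&$\Delta\asymp n$&yes&$n^{-\Theta(1/d)}$\\\hline
\cite{HJM25}&$\Delta\gg\sqrt n\log n$&yes&$n^{-\Theta(1/d)}$ if dense\\\hline
\cite{HJM26a}&$\Delta\ge(\log n)^{\log\log n}$&given clusters&$\Delta^{-2/(d+5)}\log^Cn$\\\hline
\cite{HJM26b}&$\Delta\gtrsim\log n$&not in general&$(\log n/\Delta)^{1/(d+2)}$\\\hline
Theorem~\ref{thm:upper}&$\Delta_0\le\Delta\le n^c$&yes&$C^\iota\varepsilon_n$\\\hline
\end{tabular}
\vspace{0.2cm}
\caption{Comparison of reconstruction guarantees}\label{tab}
\end{table}

\begin{rem}[Comparison with the denoising barrier]
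In the model of Theorem~\ref{thm:lower}, moving one latent point by $t$ changes the law of the graph by $O(\Delta t^2)$ in relative entropy. This is the barrier $\Delta^{-1/2}$. The rate $\varepsilon_n$ is smaller by the factor $\log n/\sqrt{\log\Delta}$, which is always at least $\sqrt{\log n}$. Theorem~\ref{thm:lower} also shows that the error $O(n^{-1/d})$ requires $\Delta\gtrsim n^{2/d}/\log n$.
\end{rem}

\begin{rem}[A lower bound on $\Delta$ is necessary]
Take two non-isometric flat tori of volume one, with their volume measures, and a link that is constant beyond the smaller injectivity radius. If $\Delta\le\frac12$, the pairs with $B_{uv}=1$ in Definition~\ref{def:graph} form a forest with probability at least $1-\sum_{j\ge3}\Delta^j/(2j)\ge\frac{23}{24}$. On a forest the edge indicators are independent, with the same mean for both tori. So consistent reconstruction is impossible.
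\end{rem}

\begin{rem}[Limitations]
Unlike \cite{HJM26a}, we assume an upper bound on the mass of balls and a globally Lipschitz link. We do not assume a cluster generating algorithm or subgaussian noise. We do not know whether the factor $C^\iota$ can be removed, and we make no claim of optimality for $\Delta>n^c$ or for the Gromov--Hausdorff error alone. Our constants are far too large for practical use.
\end{rem}

\subsection{Related work}
Reconstruction from noisy intrinsic distances was studied in \cite{FILN20}. We use two ideas from the later denoising papers. The first is that averages over coarse clusters give bi-Lipschitz coordinates \cite{HJM25,HJM26a}. The second is that an unknown link can be calibrated by bisection \cite{FMR25}. Dubin, Gorski, and Michelen \cite{DGM26} recover a manifold at bounded degree in the hard-threshold model with vanishing radius. There the graph metric itself approximates the geodesic metric, which fails here because edges have macroscopic length.

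General graphon estimation bounds, such as \cite{KTV17}, give consistency when $\Delta\to\infty$. The closest work at bounded degree is that of Abbe, Li, and Sly \cite{ALS23}. Under regularity and simplicity assumptions, they consistently estimate the finite-rank part of a graphon whose eigenvalues exceed the Kesten--Stigum bound. They estimate moments by weighted star counts and then use polynomial approximation, and Lemma~\ref{lem:star} follows that idea. Here we recover the whole kernel, and the optimal rate comes from nesting the stars.

Logarithmic rates are familiar in deconvolution. The minimax Wasserstein error is $(\log n)^{-1/2}$ under Gaussian noise \cite{DM13}, and $\log\log n/\log n$ for Poisson mixtures on a bounded interval \cite{MKVSH24}. At bounded degree our rate is faster than both. The initial clustering uses Grothendieck's inequality as in \cite{AN06,GV16}, and the squared kernel as in \cite{LSz07}. Differences of distances also serve as coordinates in geometric inverse problems \cite{LS19}.

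\subsection{Proof overview}

\step{Virtual clusters}
Suppose that a statistic $H(v)$ of the edges at $v$ has conditional mean $\psi(X_v)$ and second moment at most $A^2$. We call $A$ its \emph{cost}. If $A\le n^c$, then in sums over many vertices we may use $H(v)$ in place of $\psi(X_v)$. When $\psi$ is a bump of radius $h$, the weights $H(v)$ behave like a cluster of radius $h$. The problem is to make $h$ small subject to $\log A\le c\log n$.

\step{Limitation of a single chart}
Coarse clusters give a bi-Lipschitz map $\Phi:M\to\R^k$, and $e^{\mathrm i\theta\cdot\Phi}$ has cost $\exp(O(\|\theta\|^2/\Delta))$. Spending the whole budget on these functions gives $h\asymp(\Delta\log n)^{-1/2}$, as in Gaussian deconvolution. We stop earlier, at $h\asymp(\Delta\log\Delta)^{-1/2}$ and $\log A\asymp\log\Delta$.

\step{Magnification by distance differences}
For points $y,y'$ at distance of order $h$, consider
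\[
x\longmapsto\frac{\rmp(\D xy)-\rmp(\D x{y'})}h .
\]
By the triangle inequality this function is bounded on all of $M$. Yet it has slope of order $1/h$ between $y$ and $y'$. A polynomial of degree $K$ in such functions therefore resolves the scale $h/K$. It can be estimated from $K$ neighbors of a vertex, each carrying its own virtual cluster weights, at cost $A^{O(K)}$ when $K\le A$. So the product $h\log A$ is preserved up to a constant. It starts at $\sqrt{\log\Delta/\Delta}$, and after at most $\iota$ rounds $\log A$ reaches $c\log n$.

\step{The lower bound}
We hide the phase of an oscillation of frequency $\omega$ in the density. The link is analytic in a strip of width $\tau\asymp\sqrt{\log\Delta/\Delta}$, apart from a remainder so small that the pairs it affects form a subcritical graph. Rotating one component of that graph through an imaginary angle shows that the phase changes the law of the data by at most $n^{O(1)}e^{-\omega\tau}$. Hence the scale $1/\omega\asymp\tau/\log n$ is invisible.

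\subsection*{Organization of the paper}
Sections~\ref{sec:model} and~\ref{sec:geom} contain the probabilistic and geometric tools. Section~\ref{sec:coarse} constructs the first virtual clusters, and Section~\ref{sec:magnify} refines them. Section~\ref{sec:calib} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. The appendices contain the probability estimates and the construction of the kernels.

\section{Model, virtual clusters, and basic events}\label{sec:model}

\subsection{The random graph model}

\begin{defi}[Admissible models]
A triple $(M,\mu,\rmp)$ is admissible if:
\begin{enumerate}
\item $M$ is a closed connected Riemannian $d$-manifold with sectional curvatures in $[-\Lambda,\Lambda]$, injectivity radius at least $1/\Lambda$, and diameter at most $\Lambda$;
\item $\mu$ is a probability measure with $r^d/\Lambda\le\mu(B(x,r))\le\Lambda r^d$ for $x\in M$ and $r\le1/\Lambda$;
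\item $\rmp:[0,\infty)\to[-1,1]$ is non-increasing and $\Lambda$-Lipschitz, and $\rmp(a)-\rmp(b)\ge(b-a)/\Lambda$ for $0\le a\le b\le1/\Lambda$.
\end{enumerate}
\end{defi}

\begin{defi}[Observed graph]\label{def:graph}
Fix an admissible model and put $s=\Delta/n$. Sample $X_1,\dots,X_n$ independently from $\mu$. We observe symmetric weights $Z_{uv}=B_{uv}\widetilde Z_{uv}$, with $Z_{uu}=0$. Given the points, all $B_{uv}$ and $\widetilde Z_{uv}$ with $u<v$ are independent, and $B_{uv}$ is Bernoulli$(s)$. The law of $\widetilde Z_{uv}$ depends only on $\D{X_u}{X_v}$, and has mean $\rmp(\D{X_u}{X_v})$ and second moment at most $1$.
\end{defi}

The soft random geometric graph is the case $\widetilde Z_{uv}\in\{0,1\}$. After rescaling and a change of sign, the definition also covers distances observed with noise of bounded variance.

\subsection{Setup}
Constants $c,C$, and those implicit in $O(\cdot)$, depend only on $d,\Lambda,q$. In Sections~\ref{sec:model}--\ref{sec:calib}, $n$ exceeds such a constant. We write $\|\cdot\|$ for the maximum norm on $\R^k$ and for the induced distance on $\mathbb T^k=(\R/2\pi\mathbb Z)^k$. Put
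\[
\rG=\frac1{100\Lambda},\qquad W(x,y)=\rmp(\D xy),\qquad T\nu(x)=\int W(x,y)\,d\nu(y),
\]
and $TF=T(F\mu)$ for a function $F$. The drop $D(t)=\rmp(0)-\rmp(t)$ satisfies
\begin{equation}\label{eq:drop}
ct\le D(t)\le\Lambda t\qquad(0\le t\le\Lambda).
\end{equation}
A probability measure $\nu$ is \emph{$r$-close} to $y$ if $\int\D y{y'}\,d\nu(y')\le r$. In that case $|T\nu-W(\cdot,y)|\le\Lambda r$. Set
\[
m=\max\{\lceil q\rceil,d+2\},\qquad \eta=n^{-1/(2d+6)},\qquad \Am=\eta^{-1/(20m)}.
\]
Fix disjoint blocks of vertices $U_0,\dots,U_{\iota+1}$ with $|U_t|=\lfloor n/2^{t+1}\rfloor\ge n/\log n$. Let $\mathcal F_t$ be generated by the points and weights within $U_{\le t}=U_0\cup\dots\cup U_t$.

\begin{defi}[Representation and cost]
A statistic of level $t$ is a rule, chosen using the weights within $U_{\le t}$, that assigns to each $v\notin U_{\le t}$ a number $H(v)$ computed from $(Z_{uv})_{u\in U_{\le t}}$. Write $\E_x$ for expectation given $\mathcal F_t$ and $X_v=x$. We say that $H$ \emph{represents} an $\mathcal F_t$-measurable function $F:M\to\R$ \emph{at cost} $A$ if
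\[
\E_xH(v)^2\le A^2\quad\text{and}\quad|\E_xH(v)-F(x)|\le\eta A\qquad\text{for all }x\in M .
\]
\end{defi}

The algorithm knows $H$, while $F$ appears only in the analysis. If $F_i$ has cost $A_i$, then $\sum c_iF_i$ has cost $\sum|c_i|A_i$ for known coefficients $c_i$. If two statistics read the edges from $v$ to different blocks, they are independent under $\E_x$, so their product represents $F_1F_2$ at cost $3A_1A_2$.

\subsection{Basic concentration events}
The next two lemmas are proved in Appendix~\ref{app:prob}.

\begin{lemma}[Measurement]\label{lem:measure}
Let statistics $H_i$ of level $t-1$ represent at most $2\Am$ functions $F_i:M\to[0,1]$, at costs $A_i\in[1,\Am]$. For $u\in U=U_t$ put $f_i(u)=H_i(u)\mathbf 1\{|H_i(u)|\le A_i/\eta\}$, and set
\[
\hat m_i=\frac1{|U|}\sum_{u\in U}f_i(u),\qquad
\hat e_{ij}=\frac1{s|U|(|U|-1)}\sum_{u\ne u'\in U}f_i(u)f_j(u')Z_{uu'} .
\]
Given $\mathcal F_{t-1}$, with probability at least $1-n^{-1/3}$, for all $i,j$ and all $x\in M$,
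\begin{gather}
\Big|\hat m_i-\int F_i\,d\mu\Big|\le\eta^{1/2},\qquad
\Big|\hat e_{ij}-\int F_i\,TF_j\,d\mu\Big|\le\eta^{1/2},\label{eq:meas}\\
\frac1{|U|}\sum_uf_i(u)^2\le2A_i^2,\qquad
\Big|\frac1{|U|}\sum_uf_i(u)W(x,X_u)-TF_i(x)\Big|\le C\eta A_i .\label{eq:probe}
\end{gather}
\end{lemma}

When this event holds, we say that the $F_i$ have been \emph{measured} on $U_t$.

\begin{lemma}[Star statistics]\label{lem:star}
Suppose that $F_{i_1},\dots,F_{i_N}$, with repetitions allowed, have cost at most $A$ and have been measured on $U_t$. Then $\prod_{l=1}^NTF_{i_l}$ is represented at cost $(C2^tNA)^N$ by a statistic of level $t$ that reads only the edges from $v$ to $U_t$. If the number of distinct indices is bounded, it can be evaluated in time polynomial in $n$ and $N$.
\end{lemma}

\section{Geometric tools}\label{sec:geom}

The first lemma is a version of the regularity lemma of \cite{HJM25,HJM26a} that tolerates outliers. Put $c_1=1/(80\Lambda^2)$ and $c_2=c_1\rG$.

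\begin{lemma}[Moving away from a cluster]\label{lem:away}
Let $\gamma$ be a unit-speed geodesic and $\rho,t\in(0,\rG]$. If $\nu$ is $c_1\rho$-close to $\gamma(-\rho)$, then
\[
T\nu(\gamma(0))-T\nu(\gamma(t))\ge\frac t{4\Lambda}.
\]
\end{lemma}

\begin{proof}
Let $y\in B(\gamma(-\rho),\rho/10)$ and $z=\gamma(\tau)$ with $0\le\tau\le t$. By the Rauch comparison theorem \cite{CE08}, the differential of $\log_z=\exp_z^{-1}$ has norm at most $2$ on $B(z,4\rG)$. Hence $\log_zy$ lies within $\rho/5$ of $\log_z\gamma(-\rho)=-(\rho+\tau)\dot\gamma(\tau)$. Its angle with $-\dot\gamma(\tau)$ is thus at most $\arcsin\frac15$, and the first variation formula gives $\frac d{d\tau}\D{\gamma(\tau)}y\ge\frac12$. Therefore $W(\gamma(0),y)-W(\gamma(t),y)\ge t/(2\Lambda)$. The remaining $y$ have $\nu$-mass at most $1/(8\Lambda^2)$, and for them the difference is at least $-\Lambda t$. Integrating proves the lemma.
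\end{proof}

\begin{cor}[Global chart]\label{cor:chart}
Suppose that for every $y\in M$ one of $\nu_1,\dots,\nu_k$ is $c_2$-close to $y$. Then $\Phi=(T\nu_1,\dots,T\nu_k)$ takes values in $[-1,1]^k$ and satisfies
\[
c\D x{x'}\le\|\Phi(x)-\Phi(x')\|\le\Lambda\D x{x'}.
\]
\end{cor}

\begin{proof}
Only the lower bound needs proof. If $\D x{x'}\le\rG$, apply Lemma~\ref{lem:away} with $\rho=\rG$. Otherwise take $\nu_j$ that is $c_2$-close to $x$. Then $T\nu_j(x)-T\nu_j(x')\ge\rG/\Lambda-2\Lambda c_2\ge\rG/(2\Lambda)$, while $\D x{x'}\le\Lambda$.
\end{proof}

The next lemma produces a chart that is steep on a small ball and bounded everywhere.

\begin{lemma}[Magnifying chart]\label{lem:lens}
Let $R\le\rG/2$, and let $(\nu_i)_{i\in N}$ be finitely many probability measures, all $R'$-close to a point $x_0$. Suppose that for every $y\in\bar B(x_0,2R)$ some $\nu_i$ is $c_1R$-close to $y$. Fix $a\in N$ and put
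\[
\Psi=\big((T\nu_i-T\nu_a)/R\big)_{i\in N}.
\]
Then $\|\Psi\|\le2\Lambda R'/R$ on all of $M$, the map $\Psi$ is $2\Lambda/R$-Lipschitz, and
\[
\|\Psi(x)-\Psi(x')\|\ge\frac{\D x{x'}}{4\Lambda R}\qquad\text{for }x,x'\in\bar B(x_0,R).
\]
\end{lemma}

\begin{proof}
Each $T\nu_i$ is $\Lambda$-Lipschitz and within $\Lambda R'$ of $W(\cdot,x_0)$, which gives the first two claims. For the third, let $\gamma$ be the geodesic with $\gamma(0)=x$ and $\gamma(t)=x'$, where $t=\D x{x'}\le\rG$. Choose $\nu^-$ and $\nu^+$ in the family that are $c_1R$-close to $\gamma(-R)$ and $\gamma(t+R)$. Apply Lemma~\ref{lem:away} to $\gamma$ and to its reversal. It shows that $T\nu^+-T\nu^-$ increases by at least $t/(2\Lambda)$ from $x$ to $x'$. This function is $R$ times the difference of two coordinates of $\Psi$.
\end{proof}

\section{Coarse clusters and the first partition}\label{sec:coarse}

\begin{lemma}[Clusters at bounded degree]\label{lem:clusters}
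If $\Delta\ge\Delta_0$, a polynomial-time algorithm using only the weights within $U_0$ finds, with probability $1-O(1/n)$, disjoint sets $B_1,\dots,B_k\subseteq U_0$ of size at least $cn$ whose empirical measures $|B_j|^{-1}\sum_{u\in B_j}\delta_{X_u}$ satisfy the hypothesis of Corollary~\ref{cor:chart}.
\end{lemma}

The proof is at the end of this section. From now on we work on this event, and $\Phi$ denotes the resulting chart. Note that $k\le C$.

\begin{defi}[Partitions]
An \emph{$h$-partition} is a finite family of functions $\psi_i:M\to[0,1]$ with $\sum_i\psi_i=1$, together with centers $x_i\in M$, such that for every $x\in M$:
\begin{enumerate}
\item[(P1)] $\sum_i\psi_i(x)\D x{x_i}^m\le h^m$;
\item[(P2)] some $\psi_i$ is at least $c_3$ on $B(x,c_3h)$.
\end{enumerate}
It has \emph{cost $A$ at level $t$} if it has at most $A$ members, each represented at level $t$ at cost $A$, and $A\ge\max\{1/h,2^{t+1}\}$.
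\end{defi}

The centers are not known to the algorithm. The constant $c_3$ is the smaller of the two values produced by Lemma~\ref{lem:fourier} and Proposition~\ref{prop:refine}. We build partitions from the following Jackson kernels, constructed in Appendix~\ref{app:kernel}.

\begin{lemma}[Kernels]\label{lem:kernel}
Let $k\le C$ and $K\ge1$ be integers.
\begin{enumerate}
\item[(i)] There are at most $(CK)^k$ points $b\in\mathbb T^k$ and trigonometric polynomials $Q_b\ge0$ of degree at most $CK$ with
\[
\sum_bQ_b=1,\qquad\sum_bQ_b(\xi)\|\xi-b\|^{4m}\le CK^{-4m}.
\]
A point $b$ nearest to $\xi$ satisfies $\|\xi-b\|\le1/K$, and $Q_b\ge c$ within distance $1/K$ of $\xi$.
\item[(ii)] There are at most $(CK)^k$ polynomials $P_z$, nonnegative on $[-1,1]^k$, and points $w_z$ such that on $[-1,1]^k$
\[
\sum_zP_z=1,\qquad\sum_zP_z(w)\|w-w_z\|^m\le CK^{-m}.
\]
Each $P_z$ has degree at most $CK$, and its coefficients have absolute sum at most $e^{CK}$. For every $w\in[-\frac12,\frac12]^k$, some $P_z$ is at least $c$ at all points of that cube within $1/(2K)$ of $w$.
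\end{enumerate}
\end{lemma}

\begin{lemma}[Fourier partition]\label{lem:fourier}
Let $\Omega\le n^{1/5}$ be a positive integer, and take the kernels $Q_b$ with $K=\Omega$. The functions $\varphi_b=Q_b\circ\Phi$ form a $(C_1/\Omega)$-partition, for a constant $C_1\ge1$. Its centers $y_b$ satisfy
\begin{equation}\label{eq:centers}
\D x{y_b}\le C\|\Phi(x)-b\|\qquad(x\in M).
\end{equation}
Each $\varphi_b$ is represented at level $0$ at cost $(C\Omega)^k\exp(C\Omega^2/\Delta)$.
\end{lemma}

\begin{proof}
Let $y_b$ minimize $\|\Phi(\cdot)-b\|$. Then $\|\Phi(x)-\Phi(y_b)\|\le2\|\Phi(x)-b\|$. Since $[-1,1]^k$ embeds isometrically in $\mathbb T^k$, Corollary~\ref{cor:chart} gives \eqref{eq:centers}. Lemma~\ref{lem:kernel}(i) now gives (P1), by Jensen's inequality, and (P2).

For $\theta\in\mathbb Z^k$ with $\|\theta\|\le C\Omega$, put
\[
H_\theta(v)=\prod_{j=1}^k\prod_{u\in B_j}\Big(1+\frac{\mathrm i\,\theta_jZ_{uv}}{s|B_j|}\Big).
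\]
The factors are independent under $\E_x$, and $\E_xZ_{uv}^2\le s$. Hence
\[
\E_xH_\theta=e^{\mathrm i\theta\cdot\Phi(x)}+O(\Omega^2/n),\qquad
\E_x|H_\theta|^2\le\exp\Big(\sum_j\frac{\theta_j^2}{s|B_j|}\Big)\le e^{C\Omega^2/\Delta}.
\]
The kernel $Q_b$ has at most $(C\Omega)^k$ Fourier coefficients, each of modulus at most $1$. The real part of the corresponding combination of the $H_\theta$ represents $\varphi_b$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clusters}}
Let $N=|U_0|$ and $P=(W(X_u,X_v))_{u,v\in U_0}$, and restrict $Z$ to $U_0$. Write $\|E\|_{\infty\to1}$ for the maximum of $x^\top Ey$ over $x,y\in\{\pm1\}^N$. With probability $1-O(1/n)$,
\begin{equation}\label{eq:cut}
\|Z/s-P\|_{\infty\to1}\le CN^2/\sqrt\Delta
\end{equation}
(see Appendix~\ref{app:prob}), and every ball of radius $\rho\in[1/\log n,1/\Lambda]$ contains at least $c\rho^dN$ points of $U_0$ (by Chernoff's inequality on a net). Assume both.

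\step{1. Estimating the squared kernel}
By Grothendieck's inequality, the semidefinite relaxation of $\|\cdot\|_{\infty\to1}$ is within a factor $2$ of that norm \cite{AN06}. Minimize the relaxed norm of $Z/s-Q$ over $Q\in[-1,1]^{N\times N}$, to additive accuracy $N$. This is a semidefinite program, and it yields $\|Q-P\|_{\infty\to1}\le\zeta N^2$ with $\zeta=C/\sqrt\Delta$.

Let $Y_u$ and $\hat Y_u$ be the rows of $P^2/N$ and $Q^2/N$, and let $\|\cdot\|_1$ be the average absolute value of a row. Since $Q^2-P^2=(Q-P)Q+P(Q-P)$, the average of $\|\hat Y_u-Y_u\|_1$ over $u$ is at most $2\zeta$.

\step{2. Rows determine positions coarsely}
Clearly $\|Y_u-Y_{u'}\|_1\le\Lambda\D{X_u}{X_{u'}}$. Conversely, there is a constant $a>0$ such that
\begin{equation}\label{eq:rows}
\D{X_u}{X_{u'}}\ge c_2/4\quad\Longrightarrow\quad\|Y_u-Y_{u'}\|_1\ge a .
\end{equation}
To see this, put $f=W(X_u,\cdot)-W(X_{u'},\cdot)$ and $g=N^{-1}\sum_{v\in U_0}f(X_v)W(X_v,\cdot)$. Both are $2\Lambda$-Lipschitz. By \eqref{eq:drop}, $f\ge c$ on a ball of constant radius about $X_u$. Thus $g(X_u)-g(X_{u'})=N^{-1}\sum_vf(X_v)^2\ge c$, and so $|g|\ge c$ on some ball of constant radius. The entries of $Y_u-Y_{u'}$ are the values $g(X_v)$, which proves \eqref{eq:rows}.

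\step{3. Selecting clusters}
Let $\rho=\min\{a/(100\Lambda),c_2/4\}$, and choose a constant $\beta>0$ such that each $\rho$-ball contains at least $2\beta N$ points. Put $B(u)=\{u':\|\hat Y_u-\hat Y_{u'}\|_1\le a/10\}$. Output a maximal disjoint family among the sets $B(u)$ of size at least $\beta N$.

Call $u$ bad if $\|\hat Y_u-Y_u\|_1>a/100$, and good otherwise. At most $200\zeta N/a$ vertices are bad. For large $\Delta_0$ this is at most $c_2\beta N/(2\Lambda)$. Given $y\in M$, pick a good $u$ with $X_u\in B(y,\rho)$. Then $B(u)$ contains all good vertices in that ball, so it has size at least $\beta N$ and meets some output set $B_j$. Every $u'\in B_j$ has $\|\hat Y_u-\hat Y_{u'}\|_1\le3a/10$. If $u'$ is good, \eqref{eq:rows} gives $\D{X_{u'}}y\le c_2/2$. The bad vertices add at most $c_2/2$ to the mean distance from $y$.\qed

\section{Magnification}\label{sec:magnify}

We first extract a net from a partition. Let $(\psi_i,x_i)$ be a measured $h$-partition with $1/\Am\le h\le1/\Lambda$. Write $m_i=\int\psi_i\,d\mu$ and $\nu_i=\psi_i\mu/m_i$. Call $i$ \emph{heavy} if $\hat m_i\ge c_3^{d+1}h^d/(2\Lambda)$. Fix one heavy index $i_0$, and for heavy $i,j$ put
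\[
\hat w_{ij}=\frac{\hat e_{ij}}{\hat m_i\hat m_j},\qquad\delta_{ij}=\hat w_{i_0i_0}-\hat w_{ij}.
\]

\begin{lemma}[Net extraction]\label{lem:net}
There is $C_2\ge1$ such that, with $r=C_2h$, the following hold.
\begin{enumerate}
\item[(i)] Every index as in (P2) is heavy. The heavy centers are $r$-dense in $M$, and each heavy $\nu_i$ is $r$-close to $x_i$.
\item[(ii)] For heavy $i,j$ we have $|\hat w_{ij}-W(x_i,x_j)|\le3\Lambda r$ and $|\delta_{ij}-D(\D{x_i}{x_j})|\le6\Lambda r$. The first bound also holds if $i$ is a heavy index of a finer partition, of scale at least $1/\Am$, measured at the same time.
\item[(iii)] Let $S$ be a maximal set of heavy indices with $\delta_{ij}>7\Lambda r$ for distinct $i,j\in S$. Its centers are $r$-separated and $Cr$-dense, where $C$ depends only on $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
An index as in (P2) has $m_i\ge c_3^{d+1}h^d/\Lambda$, so it is heavy by \eqref{eq:meas}. By (P1) it also has $\D x{x_i}\le c_3^{-1/m}h$. For any index, (P1) gives $\psi_i(x)\le\min\{1,(h/\D x{x_i})^m\}$. Summing over dyadic shells and using $m\ge d+2$, we get $\int\psi_i(x)\D x{x_i}\,d\mu\le Ch^{d+1}$. This proves (i).

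By \eqref{eq:meas}, $\hat w_{ij}$ is within $C\eta^{1/2}\Am^{2d}=o(h)$ of $\iint W\,d\nu_i\,d\nu_j$, which is within $2\Lambda r$ of $W(x_i,x_j)$. This proves (ii). Part (iii) follows from (i), (ii) and \eqref{eq:drop}.
\end{proof}

The main step of the algorithm is the following.

\begin{prop}[One round of magnification]\label{prop:refine}
There are constants $h_*>0$, $C_\sharp,C_\flat\ge1$ and $K_0\ge C_\sharp$ such that the following holds. Let $1\le t\le\iota$, and suppose that we have an $h$-partition of cost $A$ at level $t-1$, with $h\le h_*$. Let $K$ be an integer with
\begin{equation}\label{eq:K}
K_0\le K\le A,\qquad\Delta h^2\sqrt K\log A\ge1,\qquad A^{C_\flat K}\le\Am .
\end{equation}
Then, with conditional probability at least $1-n^{-1/3}$, we obtain in polynomial time a $(C_\sharp h/K)$-partition of cost $A^{C_\flat K}$ at level $t$.
\end{prop}

\begin{proof}
Take the Fourier partition $(\varphi_b,y_b)$ with $\Omega=\lceil C_1K^{1/4}/h\rceil$. We have $\Omega\le A^C$, and $\Omega^2/\Delta\le CK\log A$ by \eqref{eq:K}. So this partition has cost at most $A^{CK}$. Measure both partitions on $U_t$, and let $r$ and $S$ be given by Lemma~\ref{lem:net} for the $h$-partition.

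Put $R=C_3r$, where $C_3$ is a large constant. In Steps 1--3, neither $C_3$ nor the unnumbered constants depend on $c_3$ or $C_2$. We choose $h_*$ and $K_0$ afterwards, so that
\begin{equation}\label{eq:scales}
R\le\rG/2,\qquad K^{1/4}\le\Omega R\le K .
\end{equation}

\step{1. Local charts}
For $a\in S$ let $N(a)=\{i\in S:\delta_{ai}\le9\Lambda R\}$. By Lemma~\ref{lem:net}, this set contains every $i\in S$ with $\D{x_a}{x_i}\le3R$, and all its members satisfy $\D{x_a}{x_i}\le CR$. The centers are $r$-separated, so $|N(a)|\le C$. For every $y\in\bar B(x_a,2R)$, some $\nu_i$ with $i\in N(a)$ is $Cr$-close to $y$. Hence Lemma~\ref{lem:lens} applies, with $R'=CR$, once $C_3$ is large.

In the resulting chart, replace each $T\nu_i=T\psi_i/m_i$ by $T\psi_i/\hat m_i$. Since $m_i/\hat m_i=1+o(h^2)$, this changes the chart by a map whose supremum and Lipschitz constant are $o(1)$. Dividing by a constant, we obtain a $C/R$-Lipschitz map
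\[
\Psi_a:M\to[-\tfrac12,\tfrac12]^{N(a)}
\]
whose coordinates are known linear combinations of the $T\psi_i$, and which satisfies
\begin{equation}\label{eq:lens}
\D x{x'}\le CR\,\|\Psi_a(x)-\Psi_a(x')\|\qquad\text{for }x,x'\in\bar B(x_a,R).
\end{equation}

\step{2. Assigning a chart to each Fourier cell}
For each $b$, let $b^*$ be the heavy Fourier index nearest to $b$ in $\mathbb T^k$, and let $a(b)\in S$ maximize $\hat w_{b^*a}$. By Lemma~\ref{lem:net} and \eqref{eq:drop}, $\D{y_{b^*}}{x_{a(b)}}\le Cr$.

For any $x\in M$, a grid point nearest to $\Phi(x)$ satisfies (P2) and is therefore heavy. Hence $\|\Phi(x)-b^*\|\le2\|\Phi(x)-b\|+1/\Omega$. Using \eqref{eq:centers} and $1/\Omega\le r$, and taking $C_3$ large, we get
\begin{equation}\label{eq:match}
\D x{x_{a(b)}}\le C\|\Phi(x)-b\|+R/2\qquad\text{for all }x\text{ and }b .
\end{equation}

\step{3. The refined partition}
With the kernels of Lemma~\ref{lem:kernel}(ii) in dimension $|N(a(b))|$, define
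\[
\psi_{b,z}=\varphi_b\cdot(P_z\circ\Psi_{a(b)}).
\]
These functions are nonnegative and sum to $1$. Let the center $x_{b,z}$ minimize $\|\Psi_{a(b)}(\cdot)-w_z\|$ over $\bar B(x_{a(b)},R)$. Fix $x\in M$ and an index $b$, and write $a=a(b)$.

If $\D x{x_a}\le R$, then minimality and \eqref{eq:lens} give $\D x{x_{b,z}}\le CR\|\Psi_a(x)-w_z\|$. Therefore
\[
\sum_zP_z(\Psi_a(x))\D x{x_{b,z}}^m\le C(R/K)^m .
\]
If $\D x{x_a}>R$, then $\D x{x_{b,z}}\le2\D x{x_a}$, and \eqref{eq:match} gives $\D x{x_a}\le C\|\Phi(x)-b\|$. Therefore
\[
\D x{x_{b,z}}^m\le CR^{-3m}\|\Phi(x)-b\|^{4m}.
\]
Sum over $b$ with weights $\varphi_b(x)$. Lemma~\ref{lem:kernel}(i) and \eqref{eq:scales} give
\[
\sum_{b,z}\psi_{b,z}(x)\D x{x_{b,z}}^m\le C(R/K)^m+CR^m(\Omega R)^{-4m}\le(C_4R/K)^m .
\]
This is (P1) at scale $C_4R/K=C_\sharp h/K$, where $C_\sharp=C_2C_3C_4$.

Some $\varphi_b$ is at least $c$ on $B(x,c/\Omega)$, and for this $b$ some $P_z\circ\Psi_{a(b)}$ is at least $c$ on $B(x,cR/K)$. Since $1/\Omega\ge R/K$, we obtain (P2) with a constant that does not depend on $c_3$. So $c_3$ can be fixed once for all rounds.

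\step{4. The cost}
The coefficients defining $\Psi_a$ are $O(h^{-d-1})$. Thus $P_z\circ\Psi_a$ is a polynomial of degree at most $CK$ in boundedly many of the $T\psi_i$, and its coefficients have absolute sum at most $(C/h)^{CK}$. Each of $1/h$, $K$ and $2^t$ is at most $A$. By Lemma~\ref{lem:star}, $P_z\circ\Psi_a$ is represented at cost $A^{CK}$ using only the edges to $U_t$. The statistic for $\varphi_b$ reads only the edges to $U_0$. Their product represents $\psi_{b,z}$ at cost $A^{CK}$. The number of pairs $(b,z)$, the inverse of the new scale, and $2^{t+1}$ are all at most $A^C$. It remains to choose $C_\flat$ large.
\end{proof}

\begin{cor}[Bootstrapping]\label{cor:boot}
If $\Delta_0\le\Delta\le n^c$, then with probability at least $1-\iota n^{-1/3}$ we obtain an $h$-partition of cost at most $\Am$, at a level $J\le\iota$, with $h\le\min\{C^\iota\varepsilon_n,\,C_1/\sqrt\Delta\}$.
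\end{cor}

\begin{proof}
Start from the Fourier partition with $\Omega_0=\lceil\sqrt{\Delta\log\Delta}\,\rceil$. It has scale $h_0=C_1/\Omega_0\le h_*$ and cost $e^{L_0}$, where $L_0=C_5\log\Delta$ for a constant $C_5\ge4$. In particular $\Delta h_0^2L_0\ge1$.

Write $L=\log A$ for the current logarithmic cost, and set
\[
\lambda=L/L_0,\qquad\lambda_*=(\log\Am)/L_0,\qquad B=2C_\flat K_0 .
\]
A round does not increase $h$, and it multiplies $hL$ by $C_\sharp C_\flat\ge1$. Suppose that
\[
B\lambda^3\le y\le\min\{\lambda_*,e^L\},
\]
and take $K=\lfloor y/(C_\flat\lambda)\rfloor\ge K_0\lambda^2$. Then
\[
\Delta h^2\sqrt K\,L\ge\Delta(hL)^2/L_0\ge\Delta h_0^2L_0\ge1 .
\]
So \eqref{eq:K} holds, and the round moves $\lambda$ into $[y/2,y]$.

We maintain the inequality $B\lambda^3\le\lambda_*$. It holds initially because $\Delta\le n^c$ with $c$ small. If $\lambda_*\le e^L$, perform a last round with $y=\lambda_*$. Otherwise use $y=e^{L/4}$. For large $\Delta_0$ we have $B\lambda^3\le e^{L/4}$ and $Be^{3L/4}\le e^L<\lambda_*$. So this choice is allowed and preserves the inequality.

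A round of the second kind replaces $L/4$ by at least $e^{L/4}$. Initially $L/4\ge\log\Delta$, and always $L<\log n$. So after $j$ such rounds we must have $\log^{(j)}n>\Delta$. Hence the total number of rounds is $J\le\iota$. At the end $L\ge\frac12\log\Am$, and
\[
h=(C_\sharp C_\flat)^J\,\frac{h_0L_0}L\le C^\iota\varepsilon_n .\qedhere
\]
\end{proof}

\section{Calibration and reconstruction}\label{sec:calib}

To convert link values into distances we adapt the bisection method of \cite{FMR25}. We always bisect towards an endpoint, so that errors contract and no logarithm is lost.

\begin{lemma}[Calibration]\label{lem:calib}
Let $(x_i)_{i\in S}$ be $\epsilon$-dense in $M$, with $\epsilon\le c$. Suppose that we know symmetric numbers $\delta_{ij}$ with $|\delta_{ij}-D(\D{x_i}{x_j})|\le\epsilon$. In time polynomial in $|S|$ and $1/\epsilon$ we can compute a metric $\hat{\mathrm d}$ on $S$ with
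\[
\big|\hat{\mathrm d}(i,j)-\varrho\D{x_i}{x_j}\big|\le C\epsilon ,
\]
where $\varrho\in[1/C,C]$ is determined by $\rmp$ and $\Lambda$.
\end{lemma}

\begin{proof}
Let $u_0=\rG/\Lambda$ and $t_0=D^{-1}(u_0)\in[\rG/\Lambda^2,\rG]$, and put $\varrho=1/t_0$. For $u=D(t)$ and $u'=D(t')$ in $[0,u_0]$, define
\[
u\oplus u'=\max\{\delta_{il}:\ \delta_{ij}\le u+3\Lambda\epsilon\ \text{and}\ \delta_{jl}\le u'+3\Lambda\epsilon\ \text{for some }j\}.
\]
Then $u\oplus u'=D(t+t')+O(\epsilon)$. The upper bound is the triangle inequality. For the lower bound, use centers near the points at times $0$, $t$ and $t+t'$ on a geodesic.

Let $\operatorname{mid}(u,u')$ be a point $v\in\epsilon\mathbb Z\cap[0,u_0]$ minimizing $|v\oplus v-u\oplus u'|$. Since $D$ is bi-Lipschitz on $[0,2t_0]$,
\[
D^{-1}(\operatorname{mid}(u,u'))=\tfrac12(t+t')+O(\epsilon).
\]
Fix a power of two in $[1/\epsilon,2/\epsilon]$. For fractions $\alpha\in[0,1)$ with this denominator, define recursively $V(0)=0$ and
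\[
V(\alpha)=\begin{cases}\operatorname{mid}(0,V(2\alpha)),&0<\alpha<\frac12,\\ \operatorname{mid}(u_0,V(2\alpha-1)),&\frac12\le\alpha<1.\end{cases}
\]
Each step halves the previous error and adds $O(\epsilon)$. Hence $D^{-1}(V(\alpha))=\alpha t_0+O(\epsilon)$.

If $\delta_{ij}\le u_0/2$, let $\alpha_{ij}$ minimize $|V(\alpha)-\delta_{ij}|$. Then $|\alpha_{ij}-\varrho\D{x_i}{x_j}|\le C'\epsilon$ for a constant $C'$. Join each such pair by an edge of length $\alpha_{ij}+C'\epsilon$, and let $\hat{\mathrm d}$ be the shortest-path metric. The triangle inequality gives $\hat{\mathrm d}(i,j)\ge\varrho\D{x_i}{x_j}$. All pairs at distance at most $u_0/(4\Lambda)$ are joined. So we can follow a minimizing geodesic with boundedly many edges, each adding an error $O(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take the partition of Corollary~\ref{cor:boot} and measure it on $U_{J+1}$. The total failure probability is at most $O(1/n)+(\iota+1)n^{-1/3}\le n^{-1/4}$. Lemmas~\ref{lem:net} and~\ref{lem:calib} give a set $S$ with $Ch$-dense centers, and a metric $\hat{\mathrm d}$ with error $O(h)$. This proves the Gromov--Hausdorff bound. If $\rmp$ is known, divide $\hat{\mathrm d}$ by $\varrho$.

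It remains to construct the measure. Assign every index $i$, heavy or not, to an index $j(i)\in S$ maximizing $\hat e_{ij}/\hat m_j$. Let $\hat\mu(j)$ be proportional to $\sum_{i:\,j(i)=j}\max\{\hat m_i,0\}$, and output $\widehat M=(S,\hat{\mathrm d},\hat\mu)$.

By \eqref{eq:meas} and Lemma~\ref{lem:net}(i),
\[
\hat e_{ij}/\hat m_j=\int\psi_i\,W(\cdot,x_j)\,d\mu+O(hm_i+\eta^{1/4}).
\]
Compare $j(i)$ with the index in $S$ whose center is nearest to $x_i$. Using \eqref{eq:drop} and then the triangle inequality, we find
\[
m_i\D{x_i}{x_{j(i)}}\le C\Big(\int\psi_i(x)\D x{x_i}\,d\mu+hm_i+\eta^{1/4}\Big).
\]
The indices with $m_i<\eta^{1/8}$ have total mass at most $\Am\eta^{1/8}\le h^m$. For the others, the last display gives $\D{x_i}{x_{j(i)}}\le C\int\D x{x_i}\,d\nu_i+Ch$. Jensen's inequality and (P1) then yield
\[
\sum_i\int\psi_i(x)\D x{x_{j(i)}}^q\,d\mu\le Ch^q .
\]
Thus $\mu$ is within $Ch$ of $\sum_im_i\delta_{x_{j(i)}}$ in $q$-Wasserstein distance. The latter measure is within $C\Am\eta^{1/2}\le h^m$ of $\sum_j\hat\mu(j)\delta_{x_j}$ in total variation. Together with the error bound on $\hat{\mathrm d}$, this gives $\GW_q\le Ch$.

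There are at most $\iota+1$ measurements, each involving at most $2\Am$ statistics that can be evaluated in polynomial time. So the whole algorithm runs in polynomial time.
\end{proof}

\section{The lower bound}\label{sec:lower}

In this section constants depend only on $d$. Let $\sigma$ be the uniform probability measure on $\mathbb S^d\subset\R^{d+1}$. Let $\theta(x)$ be the argument of $x_1+\mathrm ix_2$, and let $\mathsf R_t$ be the rotation that adds $t$ to $\theta$. For a small constant $b_0$, put
\[
b=b_0\sqrt{\frac{\log\Delta}\Delta},\qquad\tau=\frac b6,\qquad\omega=\Big\lceil\frac{3\log n}\tau\Big\rceil .
\]
Then $\omega\ge3$ and $1/\omega\asymp\varepsilon_n$. For $\alpha\in[0,\pi]$ define $\mu_\alpha=\rho_\alpha\sigma$, where
\[
\rho_\alpha(x)=1+\frac1{10}\Big(x_1+x_1^2+x_2^2-\frac2{d+1}+\cos(\omega\theta(x)+\alpha)\Big)\in\big[\tfrac12,\tfrac32\big].
\]
The low-degree terms prevent a rotation from undoing a change of phase. Theorem~\ref{thm:lower} follows from the next two lemmas.

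\begin{lemma}[Separation]
The $\GW_1$ distance between $(\mathbb S^d,\mathrm d,\mu_0)$ and $(\mathbb S^d,\mathrm d,\mu_\pi)$ is at least $c/\omega$.
\end{lemma}

\begin{proof}
The oscillating term is orthogonal to all polynomials of degree at most $2$. So both measures have mean $e_1/(10(d+1))$, and the same second moment matrix $\Sigma=a\Pi+a'(I-\Pi)$. Here $\Pi$ projects onto the first two coordinates, and $a>a'>0$ depend only on $d$.

Let $(x,y)$ and $(x',y')$ be independent samples from a coupling, and put $\delta=\E\big|\D x{x'}-\D y{y'}\big|$. Taking cosines gives $\E|\langle x,x'\rangle-\langle y,y'\rangle|\le\delta$. Multiply the difference by $x'$ and average over $(x',y')$. This gives $\E|x-Gy|\le C\delta$ for the bounded matrix $G=\Sigma^{-1}\E[x'y'^\top]$. Consequently
\[
\E|\langle(G^\top G-I)y,y'\rangle|\le C\delta .
\]
Since $\mu_\pi\ge\sigma/2$, it follows that $G^\top G=I+O(\delta)$. By polar decomposition, there is an orthogonal matrix $U$ with $\E|x-Uy|\le C\delta$.

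Comparing first and second moments gives $Ue_1=e_1+O(\delta)$ and $U\Pi U^\top=\Pi+O(\delta)$. Hence $Ue_2=\pm e_2+O(\delta)$, and
\[
\E\big(|x_1-y_1|+|x_2\mp y_2|\big)\le C\delta .
\]
The function $f=(x_1^2+x_2^2)^{1/2}\cos(\omega\theta)$ is $\omega$-Lipschitz in $(x_1,x_2)$ and even in $x_2$. Therefore
\[
c\le\frac15\int(x_1^2+x_2^2)^{1/2}\cos^2(\omega\theta)\,d\sigma=\int f\,d\mu_0-\int f\,d\mu_\pi\le C\omega\delta .\qedhere
\]
\end{proof}

\begin{lemma}[Indistinguishability]
The laws of the graph under $\mu_0$ and $\mu_\pi$ are within $C/n$ in total variation.
\end{lemma}

\begin{proof}
\step{1. Isolating the singular part of the link}
For a pair $x,y$ put $w=(1-\langle x,y\rangle)/2$, so that $W(x,y)=\frac34-\frac12\sqrt w$. With $z=w+b^2$, define
\[
S_+(z)=\sqrt z-\frac{b^2}{2\sqrt z},\qquad S_-(z)=S_+(z)-\frac{b^4}{2z^{3/2}} .
\]
For $u\in[0,1]$ we have $0\le1-\frac u2-\frac{u^2}2\le\sqrt{1-u}\le1-\frac u2$. Taking $u=b^2/z$ gives $0\le S_-\le\sqrt w\le S_+$. Hence
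\[
p_1:=\tfrac34-\tfrac12S_+\le W,\qquad p_0:=\tfrac14+\tfrac12S_-\le1-W,
\]
and both are at least $\frac15$ when $b_0$ is small.

We give the observer more information. Conditionally on the points, each pair independently receives one of five labels:
\begin{itemize}
\item \emph{unobserved}, with probability $1-s$;
\item \emph{regular edge} or \emph{regular non-edge}, with probabilities $sp_1$ and $sp_0$;
\item \emph{singular edge} or \emph{singular non-edge}, with probabilities $s(W-p_1)$ and $s(1-W-p_0)$.
\end{itemize}
The graph is a function of the array of labels $\ell$, so it suffices to compare the laws $\mathbb P_\alpha$ of $\ell$. A pair is singular with probability $sb^4/(4z^{3/2})$. For fixed $x$ and $y\sim\sigma$, the variable $w$ has the Beta$(d/2,d/2)$ law, whose density is bounded since $d\ge2$. Therefore
\begin{equation}\label{eq:sing}
\int\frac{sb^4}{4z^{3/2}}\,d\sigma(y)\le Csb^3 .
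\end{equation}

\step{2. Complex rotations}
Replace $x$ by $\mathsf R_tx$. Then $w(t)=a-a'\cos(t-t_0)$ for some $0\le a'\le\min\{a,\frac12\}$. For real $t$ this implies $(a'\sin(t-t_0))^2\le w(t)$. So for real $t$ and $|t'|\le\tau$,
\[
|z(t+\mathrm it')-z(t)|\le\tfrac12\tau^2+2\tau\sqrt{w(t)}\le3\tau\sqrt{z(t)}\le z(t)/2 .
\]
On the disc of radius $z(t)/2$ about $z(t)$, the functions $S_\pm$ are analytic with derivatives $O(z(t)^{-1/2})$. Thus $p_0$ and $p_1$ extend analytically and $2\pi$-periodically to the strip $|\operatorname{Im}t|\le\tau$. In the strip their real parts are at least $\frac18$ and their imaginary parts are $O(\tau)$. Moreover $|\arg z|\le\pi/6$, so $\operatorname{Re}(p_0+p_1)=1-\operatorname{Re}\big(b^4/(4z^{3/2})\big)\le1$. Using $|p|\le\operatorname{Re}p+(\operatorname{Im}p)^2/(2\operatorname{Re}p)$, we conclude that throughout the strip
\begin{equation}\label{eq:strip}
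1-s+s|p_0|+s|p_1|\le1+Cs\tau^2 .
\end{equation}

\step{3. Rotating one component}
Let $\mathcal L(\ell\mid x)$ be the likelihood of the labels given all $n$ points. Group the factors $\rho_\alpha(x_v)$ according to the connected components of the graph of singular pairs in $\ell$, counting isolated vertices as components. The product rule gives
\[
\partial_\alpha\mathbb P_\alpha(\ell)=\sum_{S\text{ a component}}I_S(\ell),\qquad
I_S(\ell)=\int\mathcal L(\ell\mid x)\,\partial_\alpha\Big(\prod_{v\in S}\rho_\alpha(x_v)\Big)\prod_{v\notin S}\rho_\alpha(x_v)\,d\sigma^{\otimes n}.
\]
Fix a set $S$ of size $k$, and consider those $\ell$ in which $S$ is a component. Factor $\mathcal L=\mathcal L_{\rm in}\mathcal L_{\rm cross}\mathcal L_{\rm out}$ according to whether a pair has two, one or no vertices in $S$. In the integral, rotate all points of $S$ by $\mathsf R_t$ and average over $t\in[0,2\pi]$. This preserves $\sigma^{\otimes n}$, $\mathcal L_{\rm in}$ and $\mathcal L_{\rm out}$. No crossing pair is singular, so $\mathcal L_{\rm cross}(t)$ is analytic in the strip.

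Expanding the oscillating cosines gives
\[
\partial_\alpha\prod_{v\in S}\rho_\alpha(\mathsf R_tx_v)=\sum_{0<|j|\le k}\mathrm ij\,e^{\mathrm ij(\omega t+\alpha)}g_j(t),
\]
where the $g_j$ are trigonometric polynomials with $\sum_j|g_j|\le2^k$ in the strip. The term $j=0$ is absent because it does not depend on $\alpha$. In the $j$th term, shift the contour to $\operatorname{Im}t=\tau\operatorname{sign}j$. We obtain
\[
|I_S(\ell)|\le k2^ke^{-\omega\tau}\sum_\pm\int\!\!\int_0^{2\pi}\mathcal L_{\rm in}\,|\mathcal L_{\rm cross}(t\pm\mathrm i\tau)|\,\mathcal L_{\rm out}\prod_{v\notin S}\rho_\alpha(x_v)\,\frac{dt}{2\pi}\,d\sigma^{\otimes n}.
\]

\step{4. Summing over labels and components}
By \eqref{eq:strip}, summing over the crossing labels gives at most $e^{Ck\Delta\tau^2}$. The outside labels and densities contribute $1$. The inside labels contribute the probability that the singular graph on $S$ is connected. By Cayley's formula and \eqref{eq:sing}, its integral is at most $k^{k-2}(Csb^3)^{k-1}$. Since $\binom nkk^{k-1}\le(en)^k$,
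\[
\sum_\ell|\partial_\alpha\mathbb P_\alpha(\ell)|\le2ne^{-\omega\tau}\sum_{k\ge1}\big(2e^{1+C\Delta\tau^2}\big)^k(C\Delta b^3)^{k-1}.
\]
For small $b_0$ we have $e^{C\Delta\tau^2}\le\Delta^{1/4}$. The ratio of this geometric series is then at most $Cb_0^3\Delta^{-1/4}(\log\Delta)^{3/2}\le\frac12$. So the right side is at most $Cn\Delta^{1/4}n^{-3}\le C/n$. Integrating over $\alpha\in[0,\pi]$ completes the proof.
\end{proof}

\appendix

\section{Deferred probability estimates}\label{app:prob}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
Condition on $\mathcal F_{t-1}$. The vectors $(X_u,(f_i(u))_i)$, $u\in U$, are independent and identically distributed. Truncation changes each conditional mean by at most $\eta A_i$, so
\[
|\E_xf_i-F_i(x)|\le2\eta A_i,\qquad\E_xf_i^2\le A_i^2,\qquad\E_xf_i^4\le A_i^4/\eta^2 .
\]
By Chebyshev's inequality, each of the following fails with probability at most $1/(\eta^2|U|)$: the first bound in \eqref{eq:probe}; the bound $|\hat m_i-\int F_i\,d\mu|\le3\eta A_i$; and, for a fixed $x$, the second bound in \eqref{eq:probe} with $C=3$. Apply the last of these on an $\eta$-net of size $O(\eta^{-d})$. By the first bound the functions involved are $2\Lambda A_i$-Lipschitz, so the estimate extends to all $x$.

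Given the points, the weights within $U$ are independent of the $f_i$. Hence $\E\hat e_{ij}=\int F_i\,TF_j\,d\mu+O(\eta A_iA_j)$. Two summands in $\hat e_{ij}$ are independent if their pairs are disjoint. Their covariance is $O(s^2A_i^2A_j^2)$ if they share one vertex, and $O(sA_i^2A_j^2)$ if they share both. Thus
\[
\operatorname{Var}\hat e_{ij}\le CA_i^2A_j^2\Big(\frac1{|U|}+\frac1{s|U|^2}\Big)\le CA_i^2A_j^2\,\frac{\log^2n}n .
\]
Apply Chebyshev's inequality at deviation $\eta A_iA_j$, and note that $C\eta\Am^2\le\eta^{1/2}$. The total failure probability is at most $C\Am^2\eta^{-d-2}(\log n)^2/n\le n^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
With $U=U_t$, put
\[
H(v)=(s|U|)^{-N}\sum_{u_1,\dots,u_N\in U\text{ distinct}}\ \prod_{l=1}^Nf_{i_l}(u_l)Z_{u_lv}.
\]
Expand $\E_xH^2$, and group the terms by the partial matching that records which vertices of the two tuples coincide. There are at most $(N+1)^N$ such matchings. By \eqref{eq:probe} and the Cauchy--Schwarz inequality, an unmatched vertex contributes a factor at most $\sqrt2A$, and a matched pair contributes at most $2A^2/(s|U|)\le2^{t+3}A^2$. Hence
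\[
\E_xH^2\le\big(2^{t+3}(N+1)A^2\big)^N .
\]

In the sum giving $\E_xH$, dropping the requirement that the $u_l$ be distinct changes the value by at most $N^2(\sqrt2A)^N/|U|$. The unrestricted sum is a product of $N$ of the averages in \eqref{eq:probe}. Since $|TF_i|\le1$, it is within $CN2^N\eta A$ of $\prod_lTF_{i_l}(x)$. Both errors are within the allowance for the stated cost.

Finally, up to a known factor, $H(v)$ is one coefficient of the polynomial $\prod_{u\in U}\big(1+Z_{uv}\sum_if_i(u)\xi_i\big)$, with one variable $\xi_i$ for each distinct index. It can be computed by multiplying the factors in turn and discarding terms of degree above $N$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:cut}]
Condition on the points. Let $E$ be the strict upper triangle of $Z/s-P$, with rows $E_u$. Its entries are independent and centered, with variance at most $1/s$. Let $\epsilon_u$ be independent random signs. Symmetrization and the contraction principle give
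\[
\E\|E\|_{\infty\to1}=\E\max_y\sum_u|\langle E_u,y\rangle|\le N\sqrt{N/s}+2\,\E\max_y\sum_u\epsilon_u\langle E_u,y\rangle\le3N\sqrt{N/s}.
\]
By the Efron--Stein inequality, $\operatorname{Var}\|E\|_{\infty\to1}\le N^2/s$. So $\|E\|_{\infty\to1}\le4N\sqrt{N/s}$ with probability at least $1-1/N$. The lower triangle has the same norm, and the diagonal contributes at most $N$.
\end{proof}

\section{Construction of the kernels}\label{app:kernel}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
The function
\[
J(t)=\Big(\frac{\sin(Kt/2)}{K\sin(t/2)}\Big)^{4m+2}
\]
is a nonnegative trigonometric polynomial of degree $(2m+1)(K-1)$. It satisfies $J(t)\le\min\{1,(\pi/(K|t|))^{4m+2}\}$ for $|t|\le\pi$, and $J(t)\ge c$ for $|t|\le2/K$. Let $b$ range over $4(2m+1)K$ equally spaced points of the circle. Their number exceeds the degree, so $\sum_bJ(t-b)$ is constant in $t$. This constant lies in $[1,C]$. Dividing $J(t-b)$ by it proves (i) for $k=1$, and tensor products give the general case.

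For (ii), let $z$ range over the same grid, put $w_z=\cos z$ coordinatewise, and define
\[
P_z(\cos\xi_1,\dots,\cos\xi_k)=2^{-k}\sum_{\pm}Q_z(\pm\xi_1,\dots,\pm\xi_k),
\]
where the sum is over all choices of signs. The right side is even in each variable, so $P_z$ is a polynomial. The moment bound follows from (i) and Jensen's inequality, because the cosine is even and $1$-Lipschitz. The lower bound holds because $\arccos$ is $2$-Lipschitz on $[-\frac12,\frac12]$. Finally, the coefficients of $P_z$ in the Chebyshev basis are at most $2^k$ in absolute value, and the $j$th Chebyshev polynomial has absolute coefficient sum at most $3^j$.
\end{proof}

\end{document}
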